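\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}

\newtheorem{Th}{Theorem}
\newtheorem{corollary}[Th]{Corollary}

\title{On the NP-hardness of uncapacitated multi-plant lot-sizing:\\
short proofs from vertex cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A firm with several plants must decide where to produce as well as when, and this
makes planning hard even if capacity is unlimited. Cunha, Kramer and Melo proved
that uncapacitated multi-plant lot-sizing is NP-hard with one item and one period,
and also with many items, two plants and fixed transfer costs. Their proofs rest on
the hardness of facility location and of joint replenishment. We derive both
theorems directly from vertex cover. In each case the optimal cost equals the size
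of a minimum cover, and the lower bound comes from a single sum of balance
equations. All demands and costs are zero or one, so the problems are strongly
NP-hard. The same follows for two-echelon multi-item lot-sizing with joint setup
costs on transportation.

\medskip
\noindent\textbf{Keywords:} lot-sizing; inter-plant transfers; vertex cover; strong
NP-hardness.
\end{abstract}

\section{Introduction}

When plants can supply one another, a demand may be met from local production, from
stock or by a transfer. Multi-plant lot-sizing asks for the cheapest combination of
these options over a finite horizon. This paper gives a short explanation of why the
problem is hard without any capacities: choosing which fixed costs to pay amounts to
choosing a vertex cover of a graph.

Uncapacitated lot-sizing of a single item can be solved in polynomial time at one
facility \citep{WW58} and for facilities in series \citep{Z69}. In contrast,
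\citet{AJR89} proved the joint-replenishment and one-warehouse multi-retailer
problems NP-hard. For several plants, \citet{CKM20} proved two special cases NP-hard.
They reduce uncapacitated facility location to the case of one item and one period,
and joint replenishment to the case of two plants with fixed transfer costs. They
obtain the hardness of a two-echelon problem as a corollary, and they attribute an
earlier hardness result for the multi-item, multi-period problem to \citet{S94}.

Covering problems have been embedded in related models before, and our constructions
adapt those embeddings. Treating vertices as facilities and edges as clients is the
classical way to prove facility location hard \citep{CNW90}. Representing both
facilities and clients by plants is the idea of \citet{CKM20}. The use of periods as
the sets of a covering problem goes back at least to \citet{CMSST02}, for one
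warehouse and many retailers with time-varying transportation costs; see also
\citet{LRSS08}. \citet{CMS20} represent clients by items in lot-sizing with supplier
selection. \citet{B15} reduce vertex cover in cubic graphs, by means of gadgets, to
joint replenishment with deadlines.

Our contribution is a simpler proof of each of the three results of \citet{CKM20},
for the same model. It shortens their route in three ways. First, the only fact taken
from elsewhere is the NP-completeness of vertex cover. No intermediate model is
needed, and in particular the theorem of \citet{AJR89} is not used. Second, no option
is given a prohibitively large cost, so there is no need to show that such options go
unused. Third, the lower bounds hold for every feasible solution as it stands, so
there is no need to pass to integral flows. These last two steps are replaced by the
standard device of adding up flow balance equations.

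Section~\ref{sec:model} states the model and the one observation on vertex covers
that we use. Section~\ref{sec:single} treats one item and one period.
Section~\ref{sec:two} treats two plants and then two echelons.
Section~\ref{sec:final} comments on the scope of the reductions.

\section{The uncapacitated multi-plant lot-sizing problem with fixed transfer costs}
\label{sec:model}

We keep the notation of \citet{CKM20}. There are a set $I$ of items, a set $P$ of
plants and a set $T=\{1,\dots,NT\}$ of periods. For item $i$, plant $p$ and period
$t$, the input gives a demand $d^{ip}_t$, a setup cost $f^{ip}_t$, a unit production
cost $c^{ip}_t$ and a unit holding cost $h^{ip}_t$. Sending item $i$ from $p$ to
another plant $l$ in period $t$ costs $r^{ipl}_t$ per unit. Any use of that link in
that period also incurs a fixed cost $F^{pl}_t$, shared by all items.

The variables $x^{ip}_t$, $s^{ip}_t$ and $w^{ipl}_t$ are the quantities produced,
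stored at the end of the period, and transferred. The binary variables $y^{ip}_t$ and
$Y^{pl}_t$ record the production and transfer setups. Initial stocks $s^{ip}_0$ are
zero, and $M$ is any number at least as large as the total demand. The problem is
\begin{align}
z=\min\ & \sum_{i,p,t}\Big(c^{ip}_t x^{ip}_t+f^{ip}_t y^{ip}_t+h^{ip}_t s^{ip}_t
   +\sum_{l\ne p} r^{ipl}_t w^{ipl}_t\Big)
   +\sum_{p,t}\sum_{l\ne p}F^{pl}_t Y^{pl}_t \label{obj}\\
& s^{ip}_{t-1}+x^{ip}_t+\sum_{l\ne p}w^{ilp}_t
   = d^{ip}_t+s^{ip}_t+\sum_{l\ne p}w^{ipl}_t, \label{bal}\\
& x^{ip}_t\le M y^{ip}_t, \label{prod}\\
& w^{ipl}_t\le M Y^{pl}_t, \label{trans}\\
& x^{ip}_t,\ s^{ip}_t,\ w^{ipl}_t\ge 0,\qquad y^{ip}_t,\ Y^{pl}_t\in\{0,1\},
   \label{dom}
\end{align}
with the constraints imposed for all $i\in I$, $t\in T$, $p\in P$ and
$l\in P\setminus\{p\}$. Equations~\eqref{bal} conserve each item at each plant in
each period. By \eqref{prod} and \eqref{trans}, nothing is produced or transferred
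without the corresponding setup. When we describe a plan by its quantities, we mean
that it makes only the setups these quantities require.

Both reductions start from a graph $G=(V,E)$ with $V=\{1,\dots,n\}$, whose edges we
view as two-element subsets of $V$. A \emph{vertex cover} is a set of vertices meeting
every edge, and $\tau(G)$ is the least size of one. Given $G$ and an integer $K$, it
is NP-complete to decide whether $\tau(G)\le K$ \citep{K72}. For $S\subseteq V$, let
$U(S)$ be the set of edges disjoint from $S$. Adding to $S$ one endpoint of each such
edge gives a vertex cover, so
\begin{equation}\label{cover}
|S|+|U(S)|\ \ge\ \tau(G)\qquad\text{for every } S\subseteq V.
\end{equation}
In each of the next two sections we build from $G$, in polynomial time, an instance
with all data in $\{0,1\}$ and with $z=\tau(G)$. This proves strong NP-hardness.

\section{NP-hardness of the problem with one item and one period}
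\label{sec:single}

Here every vertex and every edge of $G$ becomes a plant, and the production setups
select the cover. We omit the item and period indices.

\begin{Th}\label{th:single}
Uncapacitated multi-plant lot-sizing with one item and one period is strongly
NP-hard, even with no fixed transfer costs and all data in $\{0,1\}$.
\end{Th}

\begin{proof}
Let $P=V\cup E$. Put $f^v=1$ for each vertex $v$, and $d^e=c^e=1$ for each edge $e$.
A transfer from a vertex to an edge containing it is free, and every other transfer
costs $1$ per unit. All remaining data are zero.

Given a minimum vertex cover, produce the unit needed by each edge at one of its
endpoints in the cover, and send it to the edge. Only setups at vertices of the cover
are paid, so $z\le\tau(G)$.

Conversely, take any feasible solution. Let $S=\{v\in V: y^v=1\}$ and
$W=(V\setminus S)\cup U(S)$. Add equations~\eqref{bal} over the plants in $W$.
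Transfers within $W$ cancel, and the vertices in $W$ produce nothing by~\eqref{prod}.
Dropping the stocks and outgoing transfers from the right-hand side gives
\[
\sum_{e\in U(S)}x^e+\sum_{p\notin W}\ \sum_{l\in W}w^{pl}\ \ge\ |U(S)|.
\]
No free transfer enters $W$ from outside, because the endpoints of every edge in $W$
are in $W$. Hence every variable on the left has cost coefficient $1$. The setups
cost a further $|S|$, so the solution costs at least $|S|+|U(S)|$. By~\eqref{cover},
$z\ge\tau(G)$.
\end{proof}

\section{NP-hardness of the two-plant problem with fixed transfer costs}
\label{sec:two}

Now the vertices become periods and the edges become items. The cover is the set of
periods in which plant~1 ships to plant~2.

\begin{Th}\label{th:two}
Multi-item uncapacitated lot-sizing with two plants and fixed transfer costs is
strongly NP-hard, even with no production setup costs, no holding costs and all data
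in $\{0,1\}$.
\end{Th}

\begin{proof}
Let $P=\{1,2\}$, $T=V$ and $I=E$. For every item $e$ and period $t$, put
\[
d^{e2}_n=1,\qquad c^{e2}_t=1,\qquad F^{12}_t=1,\qquad
r^{e12}_t=\begin{cases}0&\text{if } t\in e,\\ 1&\text{if } t\notin e.\end{cases}
\]
All remaining data are zero.

Given a minimum vertex cover, choose for each item $e$ a period $t\in e$ in the cover.
In that period, produce one unit of $e$ at plant~1 and send it to plant~2, where it is
kept until period $n$. Only transfer setups in periods of the cover are paid, so
$z\le\tau(G)$.

Conversely, take any feasible solution and let $S=\{t: Y^{12}_t=1\}$. If $e\in U(S)$,
then $w^{e12}_t=0$ for $t\in e$ by~\eqref{trans}. Add equations~\eqref{bal} for item
$e$ at plant~2 over all periods. The intermediate stocks cancel. Dropping the final
stock and outgoing transfers from the right-hand side gives
\[
\sum_{t\in T}x^{e2}_t+\sum_{t\notin e}w^{e12}_t\ \ge\ 1.
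\]
Every variable on the left has cost coefficient $1$, so each item in $U(S)$ contributes
at least $1$ to~\eqref{obj}. The transfer setups cost a further $|S|$, so the solution
costs at least $|S|+|U(S)|$. By~\eqref{cover}, $z\ge\tau(G)$.
\end{proof}

In the two-echelon problem, items are produced at an upper echelon and shipped to a
lower echelon, where the demand occurs. A joint setup cost is paid in each period with
a shipment. This is the two-plant model with $d^{i1}_t=0$ and the added constraints
$x^{i2}_t=w^{i21}_t=0$.

\begin{corollary}\label{cor:echelon}
Two-echelon multi-item lot-sizing with joint setup costs on transportation is strongly
NP-hard.
\end{corollary}

\begin{proof}
Use the instance of Theorem~\ref{th:two}. The added constraints cannot lower the
optimum, and the plan built from a minimum cover satisfies them. The optimum is
therefore still $\tau(G)$.
\end{proof}

Both problems remain strongly NP-hard if transfers have fixed costs only and holding
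costs are allowed. Change the instance by setting $r=0$, $h^{e1}_t=1$ for all $t$, and
$c^{e1}_t=1$ for $t\notin e$. The plan built from a cover costs the same as before. In
any feasible solution, if $e\in U(S)$ and $t\in e$, then $w^{e12}_t=0$, so \eqref{bal}
gives $x^{e1}_t\le s^{e1}_t$. All other production of $e$ has unit cost $1$. The
production and holding costs of $e$ thus sum to at least its total production, which
is at least $1$. Again $z=\tau(G)$.

\section{Concluding remarks}
\label{sec:final}

The three hardness results of \citet{CKM20} follow from one count: a plan pays $1$ for
each vertex it selects and at least $1$ for each edge it leaves uncovered. Our
two-plant instances use costs that vary over time, as the model permits. They do not
address the narrower problem with time-invariant costs.

The proofs never use that an edge has exactly two elements. They apply unchanged to any
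family $E$ of nonempty subsets of $V$, and they turn a plan into a set that meets every
member of $E$ and has size at most the cost of the plan. Finding a smallest such set is
the set cover problem with the roles of sets and elements exchanged. Set cover has no
polynomial-time constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$
\citep[see][]{DS14}, so the same is true of all three lot-sizing problems.

\end{document}
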